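\documentclass[11pt, conference, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbf{G}}
\begin{document}

\title{Chernoff Information of Gaussian Trees under a Common Linear Transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For two Gaussian trees related by a grafting operation, one linear measurement designed for that pair keeps at least half of their Chernoff information. We ask how much can be kept when one $k\times N$ measurement matrix has to serve all pairs of $N$-node trees with different topologies, the edge weights having magnitudes in a fixed interval $[a,b]$ with $0<a<b<1$. For constants $c,C$ depending only on $a,b$, we prove that the best worst-case Chernoff information is zero when $k\le c\sqrt N$, and is $\exp(-\Theta(N^2/k))$ when $C\sqrt N\le k\le cN$. Thus $\Theta(\sqrt N)$ measurements are necessary and sufficient to identify every tree, but a large enough constant compression ratio already makes the sample complexity exponential in $N$. The upper bound comes from a single grafting operation, whose Chernoff information under full observation is a constant. The matching lower bound comes from a multiscale matrix and a structure theorem for pairs of trees whose covariance difference is nearly of low rank.
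\end{abstract}

\section{Introduction}

A normalized Gaussian tree describes $N$ dependent variables by a topology and $N-1$ edge weights. When all the variables are observed, the topology can be learned efficiently \cite{chowliu}, with an error probability that decays exponentially in the sample size \cite{tan}. For a finite list of candidate trees, the best exponent is the smallest Chernoff information between two candidates \cite{cover,westover}.

Li, Wei, Wang and Yuan \cite{bottleneck} computed the Chernoff information of ``bottleneck'' pairs, in which one tree arises from the other by cutting an edge and grafting it elsewhere. They also studied a linear transformation (LT) $Y=AX$ of the data. They proved that one well-chosen row keeps at least half of the Chernoff information of a bottleneck pair, so that the LT beats full observation per measurement. They later treated chains of grafting operations and found the best LT of any dimension for two hypotheses \cite{between,algebraic}. These matrices depend on the pair being tested. For many hypotheses, \cite{bottleneck} formulates a max--min problem over $A$ and leaves it unsolved. We study that problem when the candidates are all Gaussian trees with weights in a given range.

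Work on covariance sketching suggests that few rows should be enough. Dasarathy et al.\ \cite{dasarathy} stably recover a covariance matrix with a bounded number of nonzero entries per row from $A\Sigma A^\top$, using $O(\sqrt N\log N)$ rows. The covariance matrix of a tree, however, is dense. Zhang, Abdi and Fekri \cite{zhang} give sufficient conditions for learning a graphical model through a sensing matrix. They need order $N^{3/4}$ rows or more, and the requirement grows with the maximum degree and the off-diagonal mass of $\Sigma$. Vayer et al.\ \cite{vayer} recover well-conditioned precision matrices with $O(N)$ nonzero entries from the variances of order $N\log N$ linear forms, which saves storage but uses more than $N$ forms. Azizyan, Krishnamurthy and Singh \cite{azizyan} draw a new projection for each sample, and the effective sample size for covariance estimation then shrinks by about $(k/N)^2$. To our knowledge, no earlier result determines how many fixed linear measurements identify all trees, or how many samples they need.

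Our results are as follows. With $k\le c\sqrt N$ rows, two different topologies always produce the same law of $Y$. With $C\sqrt N\le k\le cN$ rows, the optimal worst-case Chernoff information is $\exp(-\Theta(N^2/k))$, and the optimal sample complexity is $\exp(\Theta(N^2/k))$. Every matrix hides a bottleneck pair to this extent. Hence the comparison of normalized Chernoff information in \cite{bottleneck} is reversed, by an exponential factor, when the matrix is chosen before the pair. For wide weight intervals such as $[0.4,0.9]$, we show further that only $O(\log N)$ of the $N$ dimensions can be dropped if the sample complexity is to stay polynomial.

Section \ref{model} sets up the problem. Section \ref{tools} gives the propositions on which the bounds rest. Section \ref{main} states the bounds and compares them with full observation, and Section \ref{conclusion} concludes. The proofs are in the appendices.

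\section{System Model}\label{model}

A normalized Gaussian tree $\G=(V,E,W)$ on $V=\{1,\dots,N\}$ defines a vector $X\sim N(0,\Sigma)$. Here $\Sigma_{xx}=1$, and $\Sigma_{xy}$ is the product of the weights on the path from $x$ to $y$. By \cite[Proposition 1]{bottleneck}, the nonzero entries of $K=\Sigma^{-1}$ are
\begin{align}\label{K}
K_{xy}=\frac{-w_{xy}}{1-w_{xy}^2}\quad(xy\in E),\qquad
K_{xx}=1+\sum_{y:\,xy\in E}\psi(w_{xy}),\qquad \psi(w)=\frac{w^2}{1-w^2}.
\end{align}
A grafting operation replaces an edge $oi$ by an edge $oj$ of the same weight, so that the result is again a tree.

Fix $0<a<b<1$. All trees below satisfy $a\le|w_e|\le b$ on every edge. A \emph{pair} means two such trees $\G_1,\G_2$ with $E_1\ne E_2$, and we write $\Delta=\Sigma_1-\Sigma_2$. The Chernoff information of two densities is
\[
CI(p_1\|p_2)=-\min_{0\le\lambda\le1}\ln\int p_1^\lambda p_2^{1-\lambda}.
\]
We observe $T$ independent copies of $Y=AX$, with the same matrix $A$ each time. Let $CI_A(\G_1\|\G_2)$ be the Chernoff information between the two laws of $Y$. The max--min problem of \cite{bottleneck}, with $k$ in place of their $N_O$, has the value
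\begin{align}\label{maxmin}
CI^*(N,k)=\sup_{A\in\R^{k\times N}}\ \min_{\text{pairs}}\ CI_A(\G_1\|\G_2).
\end{align}
The quantity $CI_A$ depends only on the row space of $A$, and it cannot decrease when that space grows. In upper bounds we therefore assume that $A$ has $k$ orthonormal rows.

We write $A_x$ for column $x$ of $A$, and $\Pi$ for the orthogonal projector onto the row space. Unmarked norms are Euclidean or operator norms. The letters $c,C$ denote positive constants that depend only on $a,b$ and may change from line to line. Throughout, $N$ is at least a constant $N_0(a,b)$. Taking traces of $\Sigma$ and of $K$ then gives
\begin{align}\label{spectrum}
N^{-2}I\preceq\Sigma\preceq NI.
\end{align}

\section{Propositions on covariance differences and measurement matrices}\label{tools}

\subsection{The variance gap}

Define
\[
\gamma_A=\|\Pi\Delta\Pi\|=\max\{|\alpha^\top\Delta\alpha|:\ \alpha\text{ is a unit vector in the row space of }A\}.
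\]

\begin{prop}\label{gap}
Every pair satisfies $\gamma_A^2/(16N^2)\le CI_A(\G_1\|\G_2)\le N^5\gamma_A^2$.
\end{prop}

Polynomial factors are negligible at our scale, so it is enough to study $\gamma_A$.

\subsection{Vectors that are correlations in a tree}

To hide a grafting operation, we will place a vector of tree correlations very near the kernel of $A$. The next proposition, a standard consequence of choosing bases of maximum volume, lets us prescribe most entries of a kernel vector while the others stay small.

\begin{prop}\label{pivot}
Let $(f_x)_{x\in S}$ be a finite family in $\R^m$ and let $L\ge1$ be an integer. There is a set $P\subset S$ with $|P|\le Lm$ such that each $f_x$ with $x\notin P$ is a combination of $(f_y)_{y\in P}$ with coefficients of magnitude at most $1/L$. For $L=1$, we can take $(f_y)_{y\in P}$ to be a basis of the span.
\end{prop}

The prescribed entries will form a \emph{ladder}, to which the other nodes can be attached as leaves.

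\begin{prop}\label{ladder}
There are constants $c_0,C_0>0$ and $\delta\in(0,1)$, depending only on $a,b$, and a set $\Lambda\subset(0,1]$ such that:
\begin{enumerate}
\item $1\in\Lambda$, $|\Lambda|\le N/8$ and $\sum_{\lambda\in\Lambda}\lambda\le C_0$;
\item every number in $(\Lambda\setminus\{1\})\cup[e^{-c_0N},\delta]$ equals $w\lambda$ for some $w\in[a,b]$ and $\lambda\in\Lambda$.
\end{enumerate}
\end{prop}

\subsection{The parameter $\nu(t)$}

To separate all pairs, we sort them by how widely their precision matrices differ. Put $\Gamma=K_2-K_1$. Call a set $\{x,y\}$, with $x=y$ allowed, \emph{$t$-heavy} if $|\Gamma_{xy}|\ge t$. Let $\nu(t)$ be the largest number of disjoint $t$-heavy sets. By (\ref{K}), every pair has $\nu(a)\ge1$.

\begin{prop}\label{many}
If $\nu(t)\ge n$, there is a subspace $F$ of dimension at least $n/18$ such that $|\alpha^\top\Delta\alpha|\ge tN^{-4}\|\alpha\|^2$ for all $\alpha\in F$.
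\end{prop}

When $\nu(t)$ is small, $\Delta$ is close to a low-rank matrix with a very special range. Call a subspace \emph{$R$-balanced} if, in each of its nonzero vectors of inclusion-minimal support, the magnitudes of any two nonzero entries have ratio at most $R$. The least such $R$ is the circuit imbalance of \cite{dadush}. For $1\le n\le N$ put
\begin{align}\label{Rn}
R_n=a^{-200N/n}/(1-b^2)\le e^{CN/n}.
\end{align}

\begin{prop}\label{structure}
Suppose that a pair has $\nu(t)<2n$, where $0<t\le N^{-3}$ and $1\le n\le N$. Then there are subspaces $Z,Z'$ and a symmetric matrix $\Delta'$ with range in $Z+Z'$ such that
\[
\|\Delta-\Delta'\|\le N^4t,\qquad \dim Z\le216n,\qquad \dim Z'\le n/50,
\]
and $Z$ is $R_n$-balanced.
\end{prop}

The proof removes $O(n)$ nodes and shows that the two trees nearly agree on the remaining components. The bound $R_n$ improves as $n$ grows, because few components can have many more than $N/n$ nodes. This improvement keeps a logarithmic factor out of the final exponent.

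\subsection{Two measurement matrices}

The first matrix sees most directions of every balanced subspace. Let $C_1=3\cdot10^5$.

\begin{prop}\label{layered}
Let $1\le n\le s\le N/C_1$ be integers and let $R\ge1$. There is a matrix with $C_1s$ rows with the following property. If $A$ contains these rows and $Z$ is $R$-balanced with $\dim Z\le216n$, then
\[
\|\Pi z\|\ge(4N^3R)^{-3N/s}\|z\|
\]
for all $z$ in a subspace of $Z$ of codimension less than $n/36$.
\end{prop}

The construction puts groups of $s$ nodes at widely separated scales. Such a scaling splits a balanced subspace into layers, which is the idea behind the layered least squares method of Vavasis and Ye \cite{vavasis}. The layers are then measured by a random matrix, which acts as a real, quantitative analogue of a subspace design \cite{guruswami}.

The second matrix is unscaled and handles differences of high rank.

\begin{prop}\label{highrank}
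Let $d=\lceil2\sqrt N\rceil$ and $0<\mu\le N^{-7}$. There is a matrix with $8d$ rows with the following property. If $A$ contains these rows, then $\gamma_A\ge\mu^3$ for every pair whose $\Delta$ has at least $d$ singular values of size at least $\mu$.
\end{prop}

\section{Chernoff information under a common LT}\label{main}

\subsection{Upper bounds}

\begin{prop}\label{zero}
Let $L=\lceil\frac{a+b}{2(b-a)}\rceil$. If $Lk(k+3)\le N-3$, then for every $A\in\R^{k\times N}$ there is a pair, with positive weights, whose two trees give the same law of $Y$.
\end{prop}

This agrees with a parameter count, since $A\Sigma A^\top$ has only $k(k+1)/2$ free entries. The next bound applies far beyond that count.

\begin{prop}\label{converse}
There is $c>0$ such that the following holds for $k\le cN$. For every $A\in\R^{k\times N}$ there are trees $\G_1,\G_2$, with positive weights and related by one grafting operation, such that
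\[
CI_A(\G_1\|\G_2)\le e^{-cN^2/k},\qquad\text{while}\qquad
CI(\G_1\|\G_2)=\frac12\ln\Big(1+\frac{a^2}{2(1+a)}\Big).
\]
\end{prop}

The exponent has a simple source. The ladder can realize correlations as small as $e^{-c_0N}$. A node whose kernel entry cannot be made this large is discarded, and each such node reduces a $k\times k$ determinant by a factor $e^{-\Omega(N)}$. At precision $\varepsilon$, that determinant can fall by about $\varepsilon^{2k}$ in total. So most nodes survive when $\varepsilon=e^{-cN^2/k}$.

\subsection{A matching lower bound}

\begin{prop}\label{achieve}
There is $C>0$ such that, for $C\sqrt N\le k\le N$, some $A\in\R^{k\times N}$ satisfies $CI_A(\G_1\|\G_2)\ge e^{-CN^2/k}$ for all pairs.
\end{prop}

The matrix stacks one block from Proposition \ref{layered} for each $n=1,2,4,\dots$ up to order $\sqrt N$, and one block from Proposition \ref{highrank}. A pair that escapes one block must differ in twice as many places at a finer precision, and it is then passed to the next block.

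Propositions \ref{zero}--\ref{achieve} together give the main result.

\begin{thm}\label{law}
For $0<a<b<1$ there are $c,C,N_0>0$ such that, for $N\ge N_0$,
\begin{align}
CI^*(N,k)&=0 &&\text{if } k\le c\sqrt N,\\
e^{-CN^2/k}\le CI^*(N,k)&\le e^{-cN^2/k} &&\text{if } C\sqrt N\le k\le cN.\label{twosided}
\end{align}
Both statements remain true if all weights are required to be positive. Statement (\ref{twosided}) also remains true if the minimum in (\ref{maxmin}) runs only over pairs related by one grafting operation.
\end{thm}

\begin{cor}\label{samples}
Let $C\sqrt N\le k\le cN$. The least $T$ for which some $A\in\R^{k\times N}$ and some estimator recover the topology of every tree with probability at least $3/4$ is $\exp(\Theta(N^2/k))$.
\end{cor}

\subsection{Comparison with full observation}

Given a pair, take an edge $xy$ whose weight $w$ has the largest magnitude among the edges that lie in only one tree. The path from $x$ to $y$ in the other tree has at least two edges, and one of them lies only in that tree. Hence $|\Delta_{xy}|\ge|w|(1-b)\ge a(1-b)$. Applying (\ref{scalar}) of Appendix A to $X_x+X_y$ gives $CI^*(N,N)\ge a^2(1-b)^2/64$.

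So the Chernoff information per measurement is $\Omega(1/N)$ under full observation, and at most $e^{-cN^2/k}$ under any common LT with $k\le cN$ rows. The loss is caused by keeping $A$ fixed. An observer who cycles through the scalar measurements $X_x+X_y$ needs only polynomially many samples.

For $k>cN$ the answer depends on the width of the weight interval.

\begin{prop}\label{width}
\begin{enumerate}
\item If $a\le b^2/(1+b)$ and $k\le N-3$, then $CI^*(N,k)\le4N^7(a/b)^{2(N-k-2)}$.
\item For every $a\in(0,1)$ and integer $r\ge3$, there are $b\in(a,1)$ and $c'>0$ such that $CI^*(N,2\lceil N/r\rceil)\ge c'$ for all $N$.
\end{enumerate}
\end{prop}

For wide intervals, part 1) and Proposition \ref{achieve} extend (\ref{twosided}) to $k\le(1-\epsilon)N$, with constants depending also on $\epsilon$. They are intervals for which an inverse polynomial $CI^*(N,k)$ requires $k\ge N-O(\log N)$. Part 2) shows that the condition $k\le cN$ in Theorem \ref{law} cannot be dropped in general, and that its constant must depend on $a$ and $b$.

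\section{Conclusion}\label{conclusion}

We have determined, up to constants in the exponent, the best Chernoff information that one linear transformation can guarantee for all Gaussian trees. Order $\sqrt N$ rows identify the topology, but up to a linear number $k$ of rows the sample complexity is $\exp(\Theta(N^2/k))$. Single grafting operations already account for this cost. We have not optimized the constants. The hidden trees may have large degree and depth, so the theorem does not settle the problem for trees of bounded degree.

\appendices

\section{Proof of Proposition~\ref{gap}}

Taking $\lambda=1/2$ shows that two centered scalar Gaussians with variances $s_1,s_2$ satisfy
\begin{align}\label{scalar}
CI\ge-\frac14\ln\Big(1-\frac{(s_1-s_2)^2}{(s_1+s_2)^2}\Big)\ge\frac{(s_1-s_2)^2}{4(s_1+s_2)^2}.
\end{align}
Apply this to $\alpha^\top X$, where $\alpha$ attains $\gamma_A$. This variable is a function of $Y$, and its variances are at most $N$. The lower bound follows by data processing.

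For the upper bound, take $A$ with orthonormal rows. Let $\mu_l$ be the generalized eigenvalues of $A\Sigma_1A^\top$ and $A\Sigma_2A^\top$. By (\ref{spectrum}), both $|\mu_l-1|$ and $|1-\mu_l^{-1}|$ are at most $N^2\gamma_A$. Chernoff information is at most the sum of the two KL distances, which is
$\frac12\sum_l(\mu_l-1)(1-\mu_l^{-1})\le N^5\gamma_A^2$.

\section{Proofs of Propositions~\ref{pivot} and~\ref{ladder}}

For Proposition \ref{pivot}, choose from the family a basis of its span with maximum volume. By Cramer's rule, every other vector has coefficients of magnitude at most $1$ in this basis. Remove the basis and repeat, for $L$ rounds in all. Let $P$ index the removed vectors. A remaining vector has an expansion in each of the $L$ disjoint bases, and we average these expansions.

For Proposition \ref{ladder}, let $\theta=a/b$ and choose an integer $m\ge1$ with $\theta^m\le b$. Put $h=\lfloor N/(8m+8)\rfloor-1$, which is at least $m$ for large $N$, and
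\[
\Lambda=\{b^n\theta^l:\ 0\le n\le h,\ 0\le l\le\min(n,m)\}.
\]
Then $|\Lambda|\le(m+1)(h+1)\le N/8$, and the sum of the elements is at most $C_0=(m+1)/(1-b)$. For $n\ge1$, the element with index $(n,l)$ is $b$ times the element $(n-1,l)$ if $l<n$, and $a$ times the element $(n-1,l-1)$ if $l=n$.

Next, $[a,b]\cdot b^n\theta^l=[b^{n+1}\theta^{l+1},b^{n+1}\theta^l]$. For fixed $n\ge m$ and $l=0,\dots,m$, these intervals cover $[b^{n+2},b^{n+1}]$. Hence $[a,b]\cdot\Lambda$ contains $[b^{h+2},b^{m+1}]$. We take $\delta=b^{m+1}$ and $c_0=\ln(1/b)/(8m+8)$.

\section{Proof of Proposition~\ref{many}}

Take $n$ disjoint $t$-heavy sets. They contain at most $2n$ nodes, which span fewer than $4n$ edges of $E_1\cup E_2$. Call two of the sets adjacent if such an edge joins them. The resulting graph has average degree less than $8$, so by Tur\'an's theorem it has an independent set of size at least $n/9$.

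On the corresponding nodes, the principal submatrix of $\Gamma$ is block diagonal, with one block for each heavy set. Each block has an eigenvalue of magnitude at least $t$. At least half of these eigenvalues have the same sign. Exchanging the trees if needed, we may assume that it is positive. So $y^\top\Gamma y\ge t\|y\|^2$ on a subspace $F_0$ of dimension at least $n/18$.

From $\Delta=\Sigma_2\Gamma\Sigma_1=\Sigma_1\Gamma\Sigma_2$ we get
\[
\Delta=\Sigma_2\Gamma\Sigma_2+\Sigma_2\Gamma\Sigma_1\Gamma\Sigma_2\succeq\Sigma_2\Gamma\Sigma_2 .
\]
For $\alpha=K_2y$ with $y\in F_0$, this and (\ref{spectrum}) give $\alpha^\top\Delta\alpha\ge t\|y\|^2\ge tN^{-4}\|\alpha\|^2$. Take $F=K_2F_0$.

\section{Proof of Proposition~\ref{structure}}

\subsection{A common forest}

Let $H_0$ be the union of a largest family of disjoint $t$-heavy sets. Then $1\le|H_0|<4n$, and $|\Gamma_{xy}|<t$ whenever $x,y\notin H_0$.

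An edge that lies in only one tree is $t$-heavy, and $w/(1-w^2)$ has derivative at least $1$. By (\ref{K}), deleting $H_0$ therefore leaves the same forest in both trees, and its two sets of weights differ by at most $t$ on each edge.

Now let $x\notin H_0$ and use $|\Gamma_{xx}|<t$. The sum of $\psi(w_{xh})$ over the edges from $x$ to $H_0$ differs between the trees by at most $CNt<\psi(a)$. Thus $x$ has a neighbor in $H_0$ in one tree if and only if it has one in the other. We call such a node a \emph{port}. If $x$ has exactly one such neighbor in each tree, the magnitudes of the two weights differ by at most $CNt$, because $\psi'\ge2a$ on $[a,b]$.

Call a component of the common forest \emph{simple} if it has exactly one edge to $H_0$ in each tree. In either tree, let $e(D)\ge1$ be the number of edges from a component $D$ to $H_0$. Since there are no cycles, $\sum_D(e(D)-1)\le|H_0|-1$. So the components with $e(D)\ge2$ have at most $2|H_0|$ edges to $H_0$ altogether. Adding over both trees, the non-simple components contain at most $4|H_0|$ ports.

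In each non-simple component, take the smallest subtree containing its ports. Add to $H_0$ these ports and the nodes of degree at least three in this subtree. There are fewer such nodes than ports, so the resulting set $H$ has $|H|\le9|H_0|<36n$. Each component of the common forest on $V\setminus H$ is of one of two types.
\begin{enumerate}
\item A \emph{pendant} component has exactly one edge to $H$ in each tree. The two edges start at the same node of the component, and the magnitudes of their weights differ by at most $CNt$.
\item A \emph{bridge} has exactly two edges to $H$. They are the same in both trees, with weights differing by at most $t$.
\end{enumerate}
Indeed, the simple components are unchanged and are pendant. Any other component contains no port, so it meets $H$ only through edges of the original common forest. If it had three such edges, it would contain a node of degree at least three in the subtree spanned by the ports, and those nodes are in $H$. Finally, there are fewer than $|H|$ bridges, because replacing each bridge by an edge gives a forest on $H$.

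\subsection{The matrix $\Delta'$}

Each edge of $\G_2$ with an endpoint outside $H$ now has a counterpart in $\G_1$. Give it the magnitude of its counterpart and keep its sign. Call the new tree $\G_2'$, and put $\Delta'=\Sigma_1-\Sigma_2'$. Each covariance entry has changed by at most $CN^2t$, so $\|\Delta-\Delta'\|\le CN^3t\le N^4t$.

By (\ref{K}), the precision matrices of $\G_1$ and $\G_2'$ have the same principal submatrix on $V\setminus H$. Hence the conditional covariance of $X$ given $X_H$ is the same in the two models. So $\Delta'$ is the difference of the two covariance matrices of $\mathbb E[X|X_H]$. Its range lies in any subspace that contains all values of this conditional mean in both models.

Let $y$ lie in a pendant component, attached to $h_1(y)\in H$ in $\G_1$ and to $h_2(y)\in H$ in $\G_2'$. Put $u_y=(\Sigma_1)_{y,h_1(y)}$. The two conditional means of $X_y$ are
\begin{align}\label{means}
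u_yX_{h_1(y)}\qquad\text{and}\qquad\sigma(y)u_yX_{h_2(y)},\qquad\text{for some }\sigma(y)\in\{\pm1\}.
\end{align}
On a bridge $D$ attached to $h,h'\in H$, both conditional means lie in the span of $u=((\Sigma_1)_{yh})_{y\in D}$ and $u'=((\Sigma_1)_{yh'})_{y\in D}$.

Call a component \emph{large} if it has more than $\ell=100N/n$ nodes, and \emph{small} otherwise. Let $Z'$ be the direct sum, over the large components, of the span of $u$ on a pendant component or of $u,u'$ on a bridge. There are at most $n/100$ large components, so $\dim Z'\le n/50$.

Let $Z$ be the direct sum of the following spaces, which have disjoint supports:
\begin{enumerate}
\item the coordinate space $\R^H$;
\item the span of $u,u'$ on each small bridge;
\item on the union of the small pendant components, the space of vectors with entries
\[
u_y\big[\phi(h_1(y))-\phi(h_2(y),\sigma(y))\big],
\]
where $\phi$ is any real function on the disjoint union of $H$ and $H\times\{\pm1\}$.
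\end{enumerate}
The third space contains both vectors in (\ref{means}), so the range of $\Delta'$ lies in $Z+Z'$. Also $\dim Z\le|H|+2|H|+3|H|\le216n$.

\subsection{Balance of $Z$}

A vector of minimal support lies in one summand, so we treat the summands separately. The first is $1$-balanced. On small components, the entries of $u$ and $u'$ have magnitudes in $[a^\ell,1]$.

Take a vector of minimal support in the third space, given by $\phi$. Replacing $\phi$ by the indicator of a suitable set $\{\phi>\tau\}$ gives a nonzero vector with no larger support. By minimality the two vectors are proportional. The new vector has entries in $\{0,\pm u_y\}$, so this space is $a^{-\ell}$-balanced.

On a small bridge, the same bound holds if $u,u'$ are parallel. Otherwise a vector of minimal support vanishes at some node $y$ of the bridge, and so is proportional to $(u_xu'_y-u'_xu_y)_x$. Let $\bar x,\bar y$ be the nodes nearest to $x,y$ on the path from $h$ to $h'$. Of the two products $u_xu'_y$ and $u'_xu_y$, one equals the other times $(\Sigma_1)_{\bar x\bar y}^2$. Their difference is zero if $\bar x=\bar y$, and otherwise has magnitude in $[a^{2\ell}(1-b^2),1]$. Therefore $Z$ is $R_n$-balanced.

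\section{Proof of Proposition~\ref{layered}}

Put $m=216n$ and $d=\lceil n/36\rceil$, so that $d\le s$, $m\le N$ and $m\le7776d$. Assign node $x$ to the group $g(x)=\lceil x/s\rceil$, and let $q=\lceil N/s\rceil$. Call a subspace \emph{graded} if it is spanned by vectors each supported in one group.

\subsection{A matrix for graded subspaces}

Let $\mathcal F$ be the set of $N\times d$ matrices with orthonormal columns whose range lies in a graded subspace of dimension at most $m$. Each $\Theta\in\mathcal F$ factors as $UW$, where $U$ is $N\times m$ with each column supported in one group, $W$ is $m\times d$, and $\|U\|,\|W\|\le1$.

There are at most $N^m$ choices of the groups, and at most $2ms$ real parameters, all in $[-1,1]$. Divide the parameter range into cells of side $N^{-5}$. From each cell that yields an element of $\mathcal F$, pick one. This gives a subset of $\mathcal F$ of size at most $N^{13ms}$ that comes within $2N^{-4}$ of every element of $\mathcal F$.

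Let $\Psi$ be a $C_1s\times N$ matrix of independent standard Gaussians. For fixed $\Theta\in\mathcal F$, the entries of $\Psi\Theta$ are again independent standard Gaussians. Hence
\[
\Pr\{\|\Psi\Theta\|\le2/N\}\le(2/N)^{C_1sd}\le N^{-C_1sd/2}\le N^{-14ms}.
\]
By Markov's inequality, $\|\Psi\|_F\le2N$ with probability at least $3/4$. A union bound lets us fix $\Psi$ with $\|\Psi\|\le2N$ and
\[
\|\Psi\Theta\|\ge2/N-4N^{-3}>1/N\qquad\text{for all }\Theta\in\mathcal F.
\]
On a graded subspace $\mathcal Y$ of dimension at most $m$, the map $\Psi$ therefore has at most $d-1$ singular values below $1/N$. So $\|\Psi y\|\ge\|y\|/N$ on a subspace $\mathcal Y_1\subset\mathcal Y$ of codimension at most $d-1<n/36$.

\subsection{Scaling}

Let $M=4N^3R$ and $D=\operatorname{diag}(M^{-g(x)})$. The required matrix is $\Psi D$.

Let $(z^l)$ be the reduced echelon basis of $Z$, with pivots $p_l$. Thus $z^l$ vanishes before $p_l$, equals $1$ at $p_l$, and vanishes at the other pivots. A vector of $Z$ is determined by its pivot entries, so each $z^l$ has minimal support. Its entries therefore have magnitude at most $R$. Write
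\[
M^{g(p_l)}Dz^l=y^l+r^l,
\]
where $y^l$ is the restriction of $z^l$ to the group of $p_l$. The entries of $r^l$ have magnitude at most $R/M$. The $y^l$ are independent and span a graded subspace $\mathcal Y$.

For $z=\sum_l\beta_lM^{g(p_l)}z^l$, put $y=\sum_l\beta_ly^l$. The map $z\mapsto y$ is a linear bijection from $Z$ to $\mathcal Y$. The pivot entries of $y$ are the $\beta_l$, so $\|\beta\|\le\|y\|$ and
\[
\|Dz-y\|\le N(R/M)\|\beta\|\le\|y\|/(4N^2).
\]
If $y\in\mathcal Y_1$, then
\[
2N\|\Pi z\|\ge\|\Psi Dz\|\ge\frac{\|y\|}{N}-\frac{\|y\|}{2N}\ge\frac{\|Dz\|}{4N}\ge\frac{M^{-q}\|z\|}{4N}.
\]
Hence $\|\Pi z\|\ge M^{-q-1}\|z\|$ on the preimage of $\mathcal Y_1$. Since $q+1\le3N/s$, the proposition follows.

\section{Proof of Proposition~\ref{highrank}}

Let $\Psi_1,\Psi_2$ be independent $4d\times N$ standard Gaussian matrices, and let $\varepsilon=\mu^2$. Fix a pair satisfying the hypothesis. Then $\Delta^2\succeq\mu^2UU^\top$ for some $N\times d$ matrix $U$ with orthonormal columns. Put $S=(\Psi_2U)^\top(\Psi_2U)$. Integrating over $\Psi_1$, and then using $1+x\ge\sqrt x$, gives
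\begin{align*}
\mathbb E\exp\Big(-\frac{\|\Psi_1\Delta\Psi_2^\top\|_F^2}{2\varepsilon^2}\Big)
&=\mathbb E\det(I+\varepsilon^{-2}\Psi_2\Delta^2\Psi_2^\top)^{-2d}\\
&\le\mathbb E\det(I+\mu^{-2}S)^{-2d}\le\mu^{2d^2}\,\mathbb E(\det S)^{-d}.
\end{align*}
The determinant of the Wishart matrix $S$ is a product of independent $\chi^2_p$ variables with $p=3d+1,\dots,4d$. Each has $\mathbb E(\chi_p^2)^{-d}=\prod_{l=1}^d(p-2l)^{-1}\le1$. Since $d^2\ge4N$, Markov's inequality gives
\begin{align}\label{smallball}
\Pr\{\|\Psi_1\Delta\Psi_2^\top\|_F\le\varepsilon\}\le2\mu^{8N}.
\end{align}

Sort the pairs into cells, by their two topologies and by intervals of length $\varepsilon N^{-5}$ for each weight. There are at most $(3N^6/\varepsilon)^{2N}\le\mu^{-6N}$ cells. Within a cell, $\Delta$ varies by at most $2\varepsilon N^{-3}$ in Frobenius norm. From each cell that contains a pair satisfying the hypothesis, choose one such pair.

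With probability at least $1/2$, both $\|\Psi_1\|_F$ and $\|\Psi_2\|_F$ are at most $2N$. By (\ref{smallball}), we can fix such matrices with $\|\Psi_1\Delta\Psi_2^\top\|_F>\varepsilon$ for all the chosen pairs. If $A$ contains the rows of $\Psi_1$ and $\Psi_2$, every pair satisfying the hypothesis has
\[
4N^2\gamma_A\ge\|\Psi_1\Delta\Psi_2^\top\|_F\ge\varepsilon-8\varepsilon/N\ge\mu^2/2 .
\]
Thus $\gamma_A\ge\mu^3$.

\section{Proof of Proposition~\ref{zero}}

The vectors $f_x=(A_x,A_xA_x^\top)$ lie in a space of dimension $k(k+3)/2$. Apply Proposition \ref{pivot} to the nodes $3,\dots,N$, and then again to the nodes left over. This gives disjoint sets $P_1,P_2$ and at least one further node $o\ge3$ with
\[
f_o=\sum_{y\in P_1}\beta_yf_y=\sum_{y\in P_2}\beta_yf_y,\qquad|\beta_y|\le1/L.
\]
Let $w=(a+b)/2$. Put $t_y=-w\beta_y/2$ on $P_1$ and $t_y=w\beta_y/2$ on $P_2$, so that $|t_y|\le(b-a)/2$.

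In both trees, nodes $1$ and $2$ are joined with weight $w$ and all other nodes are leaves. A node $y\in P_h$ is attached to $h$, with weight $w+t_y$ in $\G_1$ and $w-t_y$ in $\G_2$. Node $o$ is attached with weight $w$, to $1$ in $\G_1$ and to $2$ in $\G_2$. The remaining nodes are attached to $1$ with weight $w$. In either tree,
\[
Y=U_1X_1+U_2X_2+\sum_{y\ge3}\sqrt{1-w_y^2}\,A_y\xi_y,\qquad U_h=A_h+\sum_{y\ge3\text{ attached to }h}w_yA_y,
\]
where the $\xi_y$ are standard Gaussians, independent of each other and of $(X_1,X_2)$. The differences of $U_1$, of $U_2$ and of $\sum_yw_y^2A_yA_y^\top$ between the two trees are
\[
2\sum_{P_1}t_yA_y+wA_o,\qquad2\sum_{P_2}t_yA_y-wA_o,\qquad4w\sum_{P_1\cup P_2}t_yA_yA_y^\top.
\]
All three vanish, so the two laws of $Y$ agree.

\section{Proof of Proposition~\ref{converse}}

Let $A$ have $k$ orthonormal rows. Take $\Lambda,c_0,C_0,\delta$ from Proposition \ref{ladder}, and put
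\[
L=\lceil4C_0/\delta\rceil,\qquad R=e^{c_0N/2},\qquad\varepsilon=R^{-N/(8k)}.
\]
We assume $(L+2)k\le N/2$. Let $\tilde A=[A,\ \varepsilon I_k]$, and index its last $k$ columns by a set $\Omega$ disjoint from $V$.

\subsection{Discarding nodes}

For $S\subset V$ put
\[
\Phi(S)=\det\Big(\varepsilon^2I+\sum_{x\in S}A_xA_x^\top\Big)\in[\varepsilon^{2k},2^k].
\]
Fix a node $o$ and start from $S=V\setminus\{o\}$. As long as some $x\in S$ has $\Phi(S\setminus\{x\})<\Phi(S)/R^2$, remove it. After $p$ removals, $R^{2p}\le2^k\varepsilon^{-2k}=2^kR^{N/4}$, so $p\le N/8+1/c_0$. The process therefore stops with $|S|\ge3N/4$.

Let $x\in S$, and let $B$ consist of the columns of $\tilde A$ indexed by $(S\setminus\{x\})\cup\Omega$. The least-norm solution of $Bv=-A_x$ has
\[
\|v\|^2=A_x^\top(BB^\top)^{-1}A_x=\frac{\Phi(S)}{\Phi(S\setminus\{x\})}-1\le R^2.
\]
So for every $x\in S$ there is a vector $\zeta$ with
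\begin{align}\label{movable}
\tilde A\zeta=0,\qquad\operatorname{supp}\zeta\subset S\cup\Omega,\qquad\zeta_x=1,\qquad\|\zeta\|_\infty\le R.
\end{align}

\subsection{A basis of the kernel}

Apply Proposition \ref{pivot}, with one round, to the columns of $\tilde A$ indexed by $S\cup\Omega$. It gives a basis of $\R^k$, indexed by a set $\mathcal B$. Each of the $|S|\le N$ indices $f\in(S\cup\Omega)\setminus\mathcal B$ then has a vector $\zeta^f\in\ker\tilde A$, supported on $\mathcal B\cup\{f\}$, with $\zeta^f_f=1$ and $\|\zeta^f\|_\infty\le1$.

For $x\in\mathcal B\cap S$, the vector in (\ref{movable}) equals $\sum_f\zeta_f\zeta^f$. Comparing entries at $x$ shows that some $f$ has $|\zeta^f_x|\ge1/(NR)$. Choose one such $f$ for each $x$ and call it the \emph{witness} of $x$. There are at most $k$ witnesses.

\subsection{A correlation vector near the kernel}

Apply Proposition \ref{pivot}, with $L$ rounds, to $(A_x)_{x\in S}$. This gives $P\subset S$ with $|P|\le Lk$. At least $3N/4-(L+2)k\ge N/4$ nodes of $S$ lie outside $P\cup\mathcal B$ and are not witnesses. Choose a set $Q$ of $2|\Lambda|$ such nodes, and assign to them the values in $\Lambda\cup(-\Lambda)$, each value once. By the choice of $P$, this assignment extends to a vector $z^0\in\ker A$ supported on $Q\cup P$, with $|z^0_y|\le2C_0/L\le\delta/2$ for $y\in P$.

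Extend $z^0$ by zero on $\Omega$. With independent $\xi_f$ uniform on $[-1,1]$, define
\[
\tilde z=z^0+\frac{\delta}{2N}\sum_{f\in(S\cup\Omega)\setminus(\mathcal B\cup Q)}\xi_f\zeta^f .
\]
Then $\tilde A\tilde z=0$ and $\tilde z$ agrees with $z^0$ on $Q$. It vanishes on $V\setminus S$, and its entries outside $Q$ have magnitude at most $\delta$.

For each $x\in S\setminus Q$, some $f$ in this sum has $|\zeta^f_x|\ge1/(NR)$. We take the witness of $x$ if $x\in\mathcal B$, and $f=x$ otherwise. Conditioning on the other variables gives
\[
\Pr\{|\tilde z_x|<e^{-c_0N}\}\le\frac{2N^2R}{\delta}e^{-c_0N}=\frac{2N^2}{\delta R}<\frac1N .
\]
We can therefore fix the $\xi_f$ so that $e^{-c_0N}\le|\tilde z_x|\le\delta$ for all $x\in S\setminus Q$. Let $z$ be the restriction of $\tilde z$ to $V$. Then
\begin{align}\label{nearkernel}
\|Az\|=\varepsilon\|\tilde z_\Omega\|\le\varepsilon\sqrt k .
\end{align}

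\subsection{The two trees}

Let $i,j\in Q$ be the nodes with $z_i=1$ and $z_j=-1$. By Proposition \ref{ladder}, every other $x\in S$ has a node $y\in Q$ with $z_x/z_y\in[a,b]$. Join $x$ to one such $y$, with weight $z_x/z_y$. Since $|z_y|>|z_x|$, this creates no cycles. We obtain a tree rooted at $i$ on the positive entries and a tree rooted at $j$ on the negative entries. The correlation of $x$ with its root is $|z_x|$.

Join $i$ to $j$ with weight $a$. Then $\Sigma_{xi}-\Sigma_{xj}=(1-a)z_x$ for all $x\in S$. Make $V\setminus S$ a star with center $o$ and weights $a$. Finally, join $o$ with weight $a$ to $i$ in $\G_1$, and to $j$ in $\G_2$.

These trees differ by one grafting operation. Let $u_y=\Sigma_{yo}$ for $y\notin S$, and $u_y=0$ for $y\in S$. Then
\[
\Delta=a(1-a)(uz^\top+zu^\top).
\]
By (\ref{nearkernel}), $\gamma_A\le\|u\|\|Az\|\le N\varepsilon$. Proposition \ref{gap} gives
\[
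CI_A(\G_1\|\G_2)\le N^7e^{-c_0N^2/(8k)}\le e^{-cN^2/k}.
\]
By \cite{bottleneck}, grafting an edge of weight $w_2$ along a path of weight $w_1$ gives Chernoff information $\frac12\ln\big(1+\frac{w_2^2(1-w_1)}{2(1-w_2^2)}\big)$ under full observation. Here $w_1=w_2=a$, which gives the stated value.

\section{Proof of Proposition~\ref{achieve}}

\subsection{The matrix}

Let $d=\lceil2\sqrt N\rceil$, and let $J$ be the least integer with $2^J\ge18d$. For $0\le j<J$ put
\[
s_j=\max\Big\{2^j,\Big\lceil\frac{k\,2^{-j/2}}{8C_1}\Big\rceil\Big\},\qquad
\eta_j=(4N^3R_{2^j})^{-3N/s_j}.
\]
Define $t_0=a$, $t_{j+1}=t_j\eta_j^2N^{-9}$ and $\mu=t_JN^{-4}$.

Let $A$ consist of the matrices of Proposition \ref{layered} with $(n,s,R)=(2^j,s_j,R_{2^j})$ for $0\le j<J$, and the matrix of Proposition \ref{highrank} with this $\mu$. The number of rows is
\[
C_1\sum_js_j+8d\le36C_1d+k/2+8d\le k
\]
when $k\ge C\sqrt N$. In particular $s_j\le N/C_1$, as Proposition \ref{layered} requires.

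Since $2^j<18d$, we have $\ln N\le CN/2^j$. Together with (\ref{Rn}), this gives
\[
\ln\frac1{\eta_j}\le C\,\frac{2^{j/2}N}{k}\cdot\frac N{2^j}=C\,2^{-j/2}\frac{N^2}{k}.
\]
These bounds form a geometric series. Also $J\le C\ln N$ and $N^2/k\ge N$. Hence $\mu\ge e^{-CN^2/k}$. By Proposition \ref{gap}, it remains to show that every pair has $\gamma_A\ge\mu^3$.

\subsection{Every pair is separated}

Suppose first that $\nu(t_J)\ge2^J$. By Proposition \ref{many}, $\|\Delta\alpha\|\ge\mu\|\alpha\|$ on a subspace of dimension at least $d$. Proposition \ref{highrank} then gives $\gamma_A\ge\mu^3$.

Otherwise, since $\nu(t_0)\ge1$, there is $j<J$ with $\nu(t_j)\ge2^j$ and $\nu(t_{j+1})<2^{j+1}$. Write $n=2^j$, $t=t_j$ and $\eta=\eta_j$. Take $F$ from Proposition \ref{many} at precision $t$. Take $Z,Z',\Delta'$ from Proposition \ref{structure} at precision $t_{j+1}$. Then
\begin{align}\label{close}
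\|\Delta-\Delta'\|\le t\eta^2N^{-5},\qquad|f^\top\Delta'f|\ge\tfrac12tN^{-4}\|f\|^2\quad\text{for all }f\in F.
\end{align}

Let $\hat Z=Z+Z'$, with orthogonal projector $\hat\Pi$. By Proposition \ref{layered}, $\|\Pi z\|\ge\eta\|z\|$ on a subspace of $\hat Z$ of codimension less than
\[
n/36+n/50<n/18\le\dim F.
\]
Let $Z_*\subset\hat Z$ be spanned by the right singular vectors of $\Pi|_{\hat Z}$ with singular value at least $\eta$. Its codimension in $\hat Z$ is also less than $\dim F$. By the singular value decomposition, every $y\in Z_*$ equals $\hat\Pi\alpha$ for some $\alpha$ in the row space of $A$ with $\|\alpha\|\le\|y\|/\eta$.

Since $\Delta'=\hat\Pi\Delta'\hat\Pi$, the second inequality in (\ref{close}) shows that $\hat\Pi$ is injective on $F$. By counting dimensions, some nonzero $f\in F$ has $\hat\Pi f\in Z_*$. Choose $\alpha$ in the row space with $\hat\Pi\alpha=\hat\Pi f$ and $\|\alpha\|\le\|f\|/\eta$. Then $\alpha\ne0$ and $\alpha^\top\Delta'\alpha=f^\top\Delta'f$. By (\ref{close}),
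\[
\gamma_A\ge\frac{|\alpha^\top\Delta\alpha|}{\|\alpha\|^2}\ge\tfrac12t\eta^2N^{-4}-t\eta^2N^{-5}\ge t_{j+1}\ge\mu^3 .
\]

\section{Proof of Corollary~\ref{samples}}

Given $A$, take the pair from Proposition \ref{converse}, and let $p_1,p_2$ be the densities of the $T$ observations. Then $\rho=\int\sqrt{p_1p_2}\ge e^{-T\,CI_A}$, and the total variation distance is at most $\sqrt{1-\rho^2}$. Success probability $3/4$ under both trees requires distance at least $1/2$. Hence $T\ge\frac12\ln(4/3)\,e^{cN^2/k}$.

For the other direction, orthonormalize the rows of the matrix in Proposition \ref{achieve}. All pairs then have $\|A\Delta A^\top\|\ge\mu^3$, where $\mu\ge e^{-CN^2/k}$. The sample covariance $\hat S$ of $Y$ satisfies
\[
\mathbb E\|\hat S-A\Sigma A^\top\|_F^2\le2(\operatorname{tr}A\Sigma A^\top)^2/T\le2N^2/T.
\]
Output the topology of a tree that minimizes $\|\hat S-A\Sigma A^\top\|_F$. This is correct whenever the estimation error is below $\mu^3/2$. By Markov's inequality, $T\ge32N^2\mu^{-6}$ is enough.

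\section{Proof of Proposition~\ref{width}}

\subsection{Wide intervals}

Let $\theta=a/b$. The assumption gives $\theta\in[a,b]$ and $\theta/(1-\theta)\le b$. Let $A$ have orthonormal rows, and apply Proposition \ref{pivot} with $L=1$ to $A_3,\dots,A_N$. Assign the values $\theta,\theta^2,\dots,\theta^h$ to the $h\ge N-k-2$ of these nodes that lie outside $P$. This extends to $z\in\ker A$ with $z_1=z_2=0$ and $|z_y|\le b$ on $P$. Replace by zero all entries of magnitude below $a\theta^h$. The resulting vector $z'$ has $\|Az'\|\le\sqrt N\theta^h$.

In $\G_1$, the $h$ assigned nodes form a path starting at node $1$, with all weights $\theta$. The intervals $[a,b]\cdot\theta^l$ for $0\le l\le h$ cover $[a\theta^h,b]$. So each $y\in P$ with $z'_y\ne0$ can be attached to node $1$ or to a path node, with a signed weight, so that $\Sigma_{y1}=z'_y$. Attach node $2$ and all remaining nodes to node $1$ with weight $a$.

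To form $\G_2$, move to node $2$ every edge between node $1$ and the support of $z'$. Then $\Delta=z'v^\top+vz'^\top$. Here $v_x=\Sigma_{x1}-\Sigma_{x2}\in[-1,1]$ outside the support of $z'$, and $v_x=0$ on it. Hence $\gamma_A\le2N\theta^h$, and Proposition \ref{gap} gives part 1).

\subsection{Narrow intervals}

Let $\mathcal D=\{0\}\cup\{\pm a^n:n\ge0\}$. Let $\mathcal K$ be the set of $r\times r$ matrices with entries in $\mathcal D-\mathcal D$ and with some entry of magnitude at least $a-a^2$. This set is countable and does not contain $0$. So there are $\alpha,\beta\in\R^r$ of unit $\ell_1$ norm with $\alpha^\top M\beta\ne0$ for all $M\in\mathcal K$. The set is also compact, so $|\alpha^\top M\beta|\ge c_1$ on $\mathcal K$ for some $c_1=c_1(a,r)>0$.

Split $X$ into $\lceil N/r\rceil$ blocks of length $r$, padding the last block with zeros. Measure the inner products of each block with $\alpha$ and with $\beta$. All these measurements have variance at most $1$.

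Suppose first that all weights have magnitude $a$. An edge $xy\in E_1\setminus E_2$ has $|\Delta_{xy}|\ge a-a^2$, so the block of $\Delta$ containing this entry lies in $\mathcal K$. Thus the covariance of some two measurements differs between the trees by at least $c_1$.

Changing the magnitudes within $[a,b]$ moves each entry of $\Sigma$ by at most $\sup_n(b^n-a^n)$. This is at most $c_1/4$ when $b$ is close enough to $a$. So for every pair, some two measurements have covariances differing by at least $c_1/2$. Either their sum or their difference then has variances differing by at least $c_1$, and these variances are at most $4$. By (\ref{scalar}), $CI_A\ge c_1^2/256$, which proves part 2).

\end{document}
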